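\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{model}{Model}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\oX}{\overline{X}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\cX}{\check{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}

\title{The least possible rounding error in simulations of elliptic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Euler-Maruyama scheme, or a similar scheme, for a $d$-dimensional elliptic stochastic differential equation whose coefficients are smooth with bounded derivatives. We determine how accurately $N$ steps can be reproduced by an algorithm which reads the random increments once, in order, and keeps $B$ bits between steps. The number format, rounding mode, compensation, and arithmetic within a step are unrestricted. As $N\to\infty$ with $N2^{-2B/d}\to0$, the least mean squared error is $(\Gamma+o(1))N2^{-2B/d}$, and we give a formula for $\Gamma$. Thus the $\sqrt N$ growth predicted by statistical models of rounding error cannot be avoided by any such algorithm. For bounded coefficients and uniform time steps, and outside explicit exceptional cases, it follows that strong accuracy $\varepsilon$ takes $\frac32\log_2(1/\varepsilon)+O(1)$ bits for a scalar equation, and $2d\log_2(1/\varepsilon)+O(1)$ bits for non commuting noise. For nested multilevel Monte Carlo on a geometric Brownian motion with volatility $\sigma$, the least ratio of the four way to the two way variance on level $l$ is asymptotic to $\frac{8\pi\sigma}{27\sqrt3}2^{l-B}$ as $l\to\infty$ and $B-l\to\infty$.

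\begin{description}
\item[Keywords:] rounding error, finite precision, lower bounds, finite memory, quantisation, the Euler-Maruyama scheme, the Milstein scheme, compensated summation, and multilevel Monte Carlo.
\item[MSC subject classification:] 65G50, 65C30, 60H35, 65C05, 65Y20, 68Q17, and 94A34.
\end{description}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A simulation which advances in small time steps must store its state after each of them, and loses a little information every time it does so. In double precision the loss is seldom noticed. In half precision, or in the short fixed point formats of configurable hardware, it can exceed the discretisation error after a modest number of steps. There are many remedies. One can lengthen the word, change the format or the rounding mode, transform the variables, or carry a second word as in Kahan's compensated summation \cite{kahan}. Each is a way of spending a budget of bits, and to judge them we need to know the best that the budget allows.

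For stochastic differential equations, the analysis of rounding error has concentrated on particular implementations. With $N$ steps and unit roundoff $\varrho$, Arciniega and Allen \cite{arciniega} obtain a mean squared error $O(N\varrho^2)$ from a statistical model, and Omland \cite{omland} proves a worst case bound $O(N^2\varrho^2)$. Our starting point is the work of Giles and Sheridan-Methven \cite{gsm}. They refine the statistical model, apply it to nested multilevel Monte Carlo, and observe that half precision stops being useful after a few levels, with Kahan summation postponing the failure. Haas and Giles \cite{haas} go on to optimise the bit widths on each level under a linearised error model. These results leave open whether the growth with $N$ could be removed by a better algorithm, and how many bits a level really requires.

The closest results on such questions come from quantisation and information theory. Recursive quantisation projects each step of a scheme onto an optimised grid of $S$ points, for which Pag\`es and Sagna \cite{pages} bound the root mean squared error by $O(NS^{-1/d})$. Misra and Viswanathan \cite{misra} apply high resolution theory to the sequential computation of a function with companding quantisers. Yang, Grover, and Kar \cite{yang} show that distortions add up when a Gaussian sum is passed along a network. Their lower bound is sharp for long block codes when the total distortion is small compared with the variance of a single summand. Among results on algorithms with finite memory, surveyed in \cite{berg}, Braverman, Garg, and Woodruff \cite{bgw} prove that finding the majority of $N$ random bits with large constant advantage takes $\Omega(\log N)$ bits. Wu, Wang, and Deng \cite{wu} study Gaussian mean estimation in the memory model which we use. Their bound on the Fisher information implies that following a $d$-dimensional Brownian motion with vanishing error takes at least $(\frac d4-o(1))\log_2N$ bits.

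In this work we find the exact asymptotics of the least error, including the constant, for nonlinear elliptic equations with smooth coefficients. The minimum is over all algorithms which read the increments once, in order, and retain one of $S=2^B$ states between steps. Theorem~\ref{thm:main} shows that the least mean squared error is $(\Gamma+o(1))NS^{-2/d}$ whenever $N\to\infty$ and $NS^{-2/d}\to0$, however slowly. The substance is in the lower bound. An arbitrary algorithm need not store anything resembling a number, and it might try to cluster its estimates so that later steps are cheap to round. We show that an accurate algorithm cannot do this, using a weak type estimate for the heat equation. Theorem~\ref{thm:accuracy} then optimises over the number of steps, and theorem~\ref{thm:mlmc} gives the best variance reduction attainable in the multilevel test problem of \cite{gsm}.

Section~\ref{sec:sde} sets out the model and proves the main theorem and its consequence for strong approximation. Section~\ref{sec:mlmc} treats multilevel Monte Carlo, and section~\ref{sec:conclusions} discusses the scope of the results.

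\section{Finite state solutions to stochastic differential equations}
\label{sec:sde}

We consider $\mathrm{d}X_t=a(X_t)\dd t+b(X_t)\dd W_t$ on $[0,1]$, with $X_0=x_0\in\R^d$ and an $m$-dimensional Wiener process $W$. The quantity of interest is $P(X_1)$. The solution started from $x$ at time $t$ is $X^{t,x}$, and $K_t(x)\coloneqq P(X_1^{t,x})$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\|\cdot\|$ for the total variation norm of a measure or the $L^1$ norm of a function, and $|x|_w^2\coloneqq x^\top wx$. Constants $C$ may change from line to line.

\begin{assumption}
\label{asmp:equation}
The coefficients $a$ and $b$ and the possibly vector valued function $P$ are smooth, with bounded first and second derivatives. There is an open set $O\subseteq\R^d$ on which $bb^\top$ is invertible, with $\Prob(X_t\in O)=1$ for every $t$. For $t<1$ and $x\neq y$, the variables $K_t(x)$ and $K_t(y)$ are not almost surely equal.
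\end{assumption}

By hypoellipticity of the forward equation, $X_t$ has a density $p_t(x)$ which is continuous on $(0,1)\times O$. The sensitivity of the result to a perturbation at $(t,x)$ is measured by the bounded continuous matrix
\begin{equation*}
w_t(x)\coloneqq\E\bigl(DK_t(x)^\top DK_t(x)\bigr).
\end{equation*}
When $P$ is the identity, the last condition of assumption~\ref{asmp:equation} is automatic and $w$ is positive definite, because $x\mapsto X_1^{t,x}$ is a diffeomorphism.

\subsection{Numerical schemes}

We take $N$ steps of size $\delta\coloneqq1/N$, with $t_n\coloneqq n\delta$. In exact arithmetic the scheme is $\hX_0=x_0$ and $\hX_{n+1}=\Psi(\hX_n,Z_n)$.

\begin{assumption}
\label{asmp:scheme}
The inputs $Z_n$ are independent copies of a variable $Z\in\R^m$, whose law does not depend on $N$ and has a density, zero mean, identity covariance, and finite moments of all orders. The update is
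\begin{equation*}
\Psi(x,z)=x+\delta a(x)+\sqrt\delta\,b(x)z+\delta R_\delta(x,z),
\end{equation*}
where $R_\delta$ is a polynomial in $z$ of bounded degree. Its coefficients, and the function $\delta^{-1/2}\E(R_\delta(\cdot,Z))$, are smooth in $x$, and their values at zero and their first and second derivatives are bounded uniformly in $\delta$.
\end{assumption}

The Euler-Maruyama scheme has $R_\delta=0$. The remainder allows for higher order schemes, and for the coupled paths of section~\ref{sec:mlmc}. We write $\hX^{n,x}$ for the scheme started from $x$ at step $n$, and put $\hK_n(x)\coloneqq P(\hX_N^{n,x})$ and $\widehat w_n(x)\coloneqq\E(D\hK_n(x)^\top D\hK_n(x))$. The following facts are standard.

\begin{lemma}
\label{lemma:flow}
For $q\geq2$, $n\leq j\leq N$, and $\tau=t_j-t_n$,
\begin{gather*}
\|\hX_j^{n,x}-x\|_q\leq C(1+|x|)\sqrt\tau,\qquad |\E(\hX_j^{n,x})-x|\leq C(1+|x|)\tau,\\
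\|D\hX_j^{n,x}-I\|_q+\|D^2\hX_j^{n,x}\|_q\leq C\sqrt\tau.
\end{gather*}
As $N\to\infty$ we have $\hX_n\to X_t$ in law if $t_n\to t$. Also $\widehat w_n(x)-w_{t_n}(x)\to0$ and $\|\hK_n(x)-\hK_n(y)\|_2-\|K_{t_n}(x)-K_{t_n}(y)\|_2\to0$, uniformly in $n$ and locally uniformly in $x$ and $y$.
\end{lemma}

\begin{proof}
The increment $\Psi(x,Z)-x$ and its first two derivatives in $x$ have $L^q$ norms $O(\sqrt\delta)$ and means $O(\delta)$, with an extra factor $1+|x|$ for the increment itself. The discrete Burkholder-Davis-Gundy and Gr\"onwall inequalities give the bounds for the scheme and its two derivatives in turn.

The triple $(\hX^{n,x},\hX^{n,y},D\hX^{n,x})$ is a Markov chain. Its one step means and covariances, divided by $\delta$, converge locally uniformly to those of the equation for $(X^{t,x},X^{t,y},DX^{t,x})$, and its one step fourth moments are locally $O(\delta^2)$. That equation has locally Lipschitz coefficients of linear growth. The chain therefore converges in law on path space whenever its starting point converges \cite[chapter~7, section~4]{ethier}. The moment bounds give uniform integrability, and the stated limits follow.
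\end{proof}

\subsection{A finite state model}

We make no assumption about individual rounding errors, and restrict only what is carried from one step to the next.

\begin{model}
\label{model:states}
An algorithm with $S$ states starts from a fixed $s_0$, computes $s_{n+1}=F_n(s_n,Z_n)\in\{1,\dots,S\}$ for $0\leq n<N$, and returns $F_N(s_N)$. The maps $F_n$ are arbitrary measurable functions. The least error is
\begin{equation*}
e(N,S)\coloneqq\inf\|P(\hX_N)-F_N(s_N)\|_2,
\end{equation*}
where the infimum is over all such algorithms.
\end{model}

Any implementation whose stored variables occupy $B$ bits in total is covered, with $S=2^B$. This includes compensated summation, and approximate random variables which are functions of the current input. The step counter is free. Allowing the maps to depend on a random seed independent of the inputs does not change $e(N,S)$, as by Fubini's theorem some fixed seed does at least as well as the average. Stochastic rounding is therefore covered too.

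The answer involves Zador's quantisation constant
\begin{equation*}
\kappa_d\coloneqq\inf_{\mathcal C}|\mathcal C|^{2/d}\int_{[0,1]^d}\dist(x,\mathcal C)^2\dd x,
\end{equation*}
where $\mathcal C$ ranges over non empty finite sets. It is positive, with $\kappa_1=\frac1{12}$ and $\kappa_2=\frac5{18\sqrt3}$ \cite{graf}. We define
\begin{equation}
\label{eq:gamma}
\beta\coloneqq\frac d{d+2},\qquad g_t(x)\coloneqq p_t(x)\det(w_t(x))^{1/d},\qquad
\Gamma\coloneqq\kappa_d\int_0^1\Bigl(\int_Og_t(x)^\beta\dd x\Bigr)^{1/\beta}\dd t.
\end{equation}
H\"older's inequality and the bound on $\E|X_t|^3$ show that $\Gamma<\infty$, and $\Gamma>0$ when $P$ is the identity. For each $t$, the integrand has the form familiar from quantising one variable under a weighted quadratic loss \cite{li}.

\begin{theorem}
\label{thm:main}
Let assumptions~\ref{asmp:equation} and \ref{asmp:scheme} hold.
\begin{enumerate}
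\item[(a)] If $N\to\infty$ and $NS^{-2/d}\to0$, then $e(N,S)^2=(\Gamma+o(1))NS^{-2/d}$.
\item[(b)] If $\Gamma>0$, then for all sufficiently large $N$ and all $S\geq1$, the ratio of $e(N,S)^2$ to $\min\{1,NS^{-2/d}\}$ lies between two positive constants.
\end{enumerate}
\end{theorem}

For example, a geometric Brownian motion with drift $\mu$ and volatility $\sigma$, and $P(x)=x$, has $w_t=e^{(2\mu+\sigma^2)(1-t)}$ and $(\int p_t^{1/3})^3=6\sqrt3\pi\sigma^2t\,\E(X_t^2)$. Hence $\Gamma=\frac{\sqrt3\pi}4\sigma^2\E(X_1^2)$. With the parameters $\mu=0.05$, $\sigma=0.2$, and $x_0=1$ of \cite{gsm}, the least root mean squared error is asymptotically about $0.25\sqrt N\,2^{-B}$. Adding a compensation word increases $B$, but the bound still grows like $\sqrt N$.

We prove the upper bound in section~\ref{sec:upper}, and the lower bound in sections~\ref{sec:spreading} and \ref{sec:lower}.

\subsection{Dithered rounding}
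\label{sec:upper}

We first record how zero mean perturbations propagate through the scheme.

\begin{lemma}
\label{lemma:perturbation}
Let the pairs $(Z_n,\zeta_n)$ be independent of each other, and let $\oX_0=x_0$, $\tX_n=\Psi(\oX_{n-1},Z_{n-1})$, and $\oX_n=\tX_n+\eta_n$. Suppose $\eta_n$ is a function of $(\oX_{n-1},Z_{n-1},\zeta_{n-1})$ with $\E(\eta_n\mid\oX_{n-1},Z_{n-1})=0$ and $\|\eta_n\|_4\leq\varrho$. Then $\Xi\coloneqq\sum_{n=1}^ND\hK_n(\tX_n)\eta_n$ satisfies
\begin{equation*}
\|P(\oX_N)-P(\hX_N)-\Xi\|_2\leq CN\varrho^2,\qquad
\E(\Xi\mid Z_0,\dots,Z_{N-1})=0,\qquad
\E|\Xi|^2=\sum_{n=1}^N\E|\eta_n|^2_{\widehat w_n(\tX_n)}.
\end{equation*}
Furthermore $\max_n\|\oX_n-\hX_n\|_2\leq C(\sqrt N\varrho+N\varrho^2)$.
\end{lemma}

\begin{proof}
As $\hK_{n-1}(\oX_{n-1})=\hK_n(\tX_n)$, we have $P(\oX_N)-P(\hX_N)=\sum_n(\hK_n(\tX_n+\eta_n)-\hK_n(\tX_n))$. The random function $\hK_n$ is independent of $(\tX_n,\eta_n)$, so by lemma~\ref{lemma:flow} each Taylor remainder has $L^2$ norm at most $C\varrho^2$. Conditionally on all the inputs and on $\zeta_0,\dots,\zeta_{n-2}$, the first $n-1$ terms of $\Xi$ are known and the $n$-th has zero mean. This gives the two identities. For the last bound, apply the same argument with $P$ the identity and with $n$ as the final step.
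\end{proof}

Errors of this kind are produced by subtractive dither, a classical device \cite{zamir}.

\begin{lemma}
\label{lemma:dither}
Fix $\theta,\lambda>0$, a positive definite matrix $w$, and a cube $Q$. For each $S$ there is a random map $\mathcal R\colon\R^d\to\R^d$ such that, for every $x$, the error $\eta=\mathcal R(x)-x$ has zero mean, $|\eta|\leq CS^{-1/d}$, and
\begin{equation*}
\E|\eta|_w^2\leq(\kappa_d+\theta)\det(w)^{1/d}(\lambda S)^{-2/d}.
\end{equation*}
Every realisation of $\mathcal R$ takes at most $(1+o(1))\lambda S|Q|$ values on $Q$ as $S\to\infty$.
\end{lemma}

\begin{proof}
Take $\mathcal C$ within $\theta$ of the infimum defining $\kappa_d$, and let $\pi$ be a nearest point map onto $\mathcal C+\mathbb Z^d$ which commutes with integer translations. With $U$ uniform on $[0,1]^d$ and an independent random sign $\varsigma$, consider $x\mapsto\varsigma(\pi(\varsigma x+U)-U)$. Since $\varsigma x+U$ is uniform modulo $\mathbb Z^d$ given $\varsigma$, the error is bounded and symmetric, with second moment at most $(\kappa_d+\theta)|\mathcal C|^{-2/d}$. Conjugate this map by $hw^{-1/2}$, where $h^d=|\mathcal C|\det(w)^{1/2}/(\lambda S)$. The second moment in the norm $|\cdot|_w$ is then $h^2$ times the previous one, and the range is a periodic set with at most $\lambda S$ points per unit volume.
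\end{proof}

\begin{proposition}
\label{prop:upper}
If $N\to\infty$ and $\varepsilon^2\coloneqq NS^{-2/d}\to0$, then $\limsup\varepsilon^{-2}e(N,S)^2\leq\Gamma$.
\end{proposition}

\begin{proof}
Fix $\theta\in(0,1)$. Choose $\mathcal K=I\times O'$, with $I\subset(0,1)$ a compact interval and $O'\subset O$ a finite union of closed dyadic cubes, so that
\begin{equation}
\label{eq:tail}
\int_0^1\E\bigl((1+|X_t|)^4\,\mathbf 1_{\{(t,X_t)\notin\mathcal K\}}\bigr)\dd t\leq\theta^{1+2/d}.
\end{equation}
On $\mathcal K$, let $w'$ be $w$ plus $\vartheta$ times the identity, and put $g'=(p+\vartheta)\det(w')^{1/d}$ and $\lambda_t=(g'_t)^\beta/\int_{O'}(g'_t)^\beta$. Then $\int_{O'}g'_t\lambda_t^{-2/d}=(\int_{O'}(g'_t)^\beta)^{1/\beta}$. Take $\vartheta>0$ small, and then freeze $w'$ and $\lambda$ on each box of a sufficiently fine partition of $\mathcal K$ into products of intervals and cubes. The frozen functions satisfy
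\begin{equation}
\label{eq:design}
\int_{O'}\lambda_t\dd x\leq1+\theta,\qquad
\int_{\mathcal K}p\det(w')^{1/d}\lambda^{-2/d}\dd x\dd t\leq\Gamma/\kappa_d+\theta,
\end{equation}
and $w'_{t_n}\geq\widehat w_n$ on $\mathcal K$ for large $N$.

We run the perturbed scheme of lemma~\ref{lemma:perturbation}, with independent dither at each step. If $(t_n,\tX_n)\in\mathcal K$, we round $\tX_n$ using lemma~\ref{lemma:dither} with the $w'$ and $\lambda$ of its box. Otherwise, if $|\tX_n|\leq1/\varepsilon$ and $2^j\leq1+|\tX_n|<2^{j+1}$, we round to a dithered cubic lattice of spacing $4^j(\theta S)^{-1/d}$. This gives $|\eta_n|\leq C(\theta S)^{-1/d}(1+|\tX_n|)^2$, and at most $C(1+2^{-jd}\theta S)$ possible values for each $j$, with $C$ independent of $\theta$. If $|\tX_n|>1/\varepsilon$, we set $\eta_n=0$ and call this an overflow.

In all cases $|\eta_n|\leq C_\theta\sqrt\delta(1+|\tX_n|)$, because $S^{-1/d}=\varepsilon\sqrt\delta$. As the $\eta_n$ have zero conditional mean, the Burkholder-Davis-Gundy and Gr\"onwall inequalities bound every moment of $\max_n|\tX_n|$. Hence $\|\eta_n\|_4\leq C_\theta S^{-1/d}$, and the probability of any overflow is $O(\varepsilon^8)$. By lemma~\ref{lemma:perturbation}, $\tX_n\to X_t$ in law when $t_n\to t$. The same lemma, with \eqref{eq:tail} and \eqref{eq:design}, now gives
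\begin{equation*}
\limsup\varepsilon^{-2}\E|P(\oX_N)-P(\hX_N)|^2\leq(\kappa_d+\theta)(\Gamma/\kappa_d+\theta)+C\theta.
\end{equation*}

The algorithm stores $\oX_n$ and returns $P(\oX_N)$, except that after an overflow it stays in one extra state and returns zero. This adds $O(\varepsilon^4)$ to the mean squared error. Given the dither, it needs at most $(1+C\theta)S$ states at each step for large $S$. Replace $S$ by $\lfloor S/(1+C\theta)\rfloor$ and let $\theta\to0$.
\end{proof}

\subsection{The distribution of the stored values}
\label{sec:spreading}

For the lower bound we will attach to each state a conditional expectation $M_n$. Reading an input changes $M_n$ into some $V_{n+1}$, and storing the next state rounds $V_{n+1}$ to $M_{n+1}$. The cost of this rounding depends on the law of $V_{n+1}$ at very small scales, about which weak convergence says nothing. The next lemma provides convergence in total variation. Combining a weak type estimate with positivity to obtain strong convergence is an idea from geometric measure theory, used by Allard \cite{allard} and by De Philippis and Rindler \cite{dephilippis}.

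\begin{lemma}
\label{lemma:spreading}
Fix $q\geq0$, a probability measure $\mu$ on $\R^d$, and a $d\times m$ matrix $\sigma$ of rank $d$. Let $G_t$ be the centred Gaussian density with covariance $t\sigma\sigma^\top$. Consider a sequence of systems of the following form, each with $k$ steps and $h\coloneqq1/k$. The inputs $Z_n$ are independent copies of $Z$. The states $s_n$ take finitely many values, $s_0$ is independent of the inputs, and $s_{n+1}$ is a function of $(s_n,Z_n)$. The vector $M_0$ is a function of $s_0$, and
\begin{equation*}
V_{n+1}=M_n+\sqrt h\,\bigl(\sigma Z_n+\rho_n(s_n,Z_n)\bigr),\qquad M_{n+1}=\E(V_{n+1}\mid s_{n+1}).
\end{equation*}
Here $\rho_n(s,\cdot)$ is $C^1$, with $\E(\rho_n(s,Z))=0$ and $|\rho_n(s,z)|+|D_z\rho_n(s,z)|\leq\gamma_n(s)(1+|z|)^q$. Suppose that along the sequence
\begin{equation*}
k\to\infty,\qquad M_0\to\mu\text{ in law},\qquad\max_n\E(\gamma_n(s_n)^2)\to0,\qquad\sum_{n=1}^k\E|V_n-M_n|^2\to0.
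\end{equation*}
Then $\int_0^1\|\law(V_{\lfloor kt\rfloor+1})-\mu*G_t\|\dd t\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a perturbed heat equation.} Let $\mu_n\coloneqq\law(M_n)$, and let $Z'$ be an independent standard Gaussian vector. For $\phi\in C_b^3$ we compare the expectations of $\phi$ at
\begin{equation*}
M_{n+1},\qquad V_{n+1},\qquad M_n+\sqrt h\sigma Z_n,\qquad M_n+\sqrt h\sigma Z',
\end{equation*}
using Taylor's formula with integral remainder. For the first pair we expand about $M_{n+1}$. The linear term has zero mean, which leaves the integral of $D^2\phi$ against a matrix valued measure of mass at most $\E|V_{n+1}-M_{n+1}|^2$. For the second pair the term $\sqrt hD\phi(M_n)\rho_n$ has zero mean, which leaves the integral of $D^2\phi$ against a measure of mass at most $h\E((|\sigma Z_n|+|\rho_n|)|\rho_n|)$. For the third pair the first two moments agree, which leaves the integral of $D^3\phi$ against a measure of mass at most $Ch^{3/2}$. None of these measures depends on $\phi$.

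Taking $\phi=G_u(x-\cdot)$ and iterating, we obtain for every $u>0$
\begin{equation}
\label{eq:duhamel}
\mu_n*G_u=\mu_0*G_{nh+u}+\sum_{i<n}D^2G_{u+(n-1-i)h}*\alpha_i+\sum_{i<n}D^3G_{u+(n-1-i)h}*\alpha_i',
\end{equation}
where tensor indices are contracted, $\sum_i\|\alpha_i\|\to0$, and $\|\alpha'_i\|\leq Ch^{3/2}$.

\emph{Step 2: convergence after smoothing over $j$ steps.} Fix an integer $j\geq1$. Write each $t\in[jh,1)$ as $t=nh+u$ with $u\in[jh,(j+1)h)$. As $\|D^3G_v\|\leq Cv^{-3/2}$, the last sum in \eqref{eq:duhamel} has $L^1$ norm at most $C\sum_{i\geq j}i^{-3/2}\leq Cj^{-1/2}$. With $\tau_i\coloneqq(i+1+j)h$, the other sum is
\begin{equation*}
H(t,\cdot)=\sum_{i\colon\tau_i\leq t}D^2\bigl(G_{t-\tau_i}*(G_{jh}*\alpha_i)\bigr).
\end{equation*}
We use the weak type estimate for parabolic singular integrals \cite{jones,fabes}. It states that if $v(t,\cdot)=\int_{-\infty}^tG_{t-t'}*f(t',\cdot)\dd t'$, then the subset of $\R^{1+d}$ where $|D^2v|>\lambda$ has measure at most $C\|f\|/\lambda$. Our $H$ corresponds to sources $G_{jh}*\alpha_i$ concentrated at the times $\tau_i$. Mollifying these in time and using Fatou's lemma shows that $\{|H|>\lambda\}$ has measure at most $C\lambda^{-1}\sum_i\|\alpha_i\|$. Thus $H\to0$ in measure.

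Both $\mu_n*G_u$ and $\mu_0*G_t$ are probability densities, so
\begin{equation*}
\|\mu_n*G_u-\mu_0*G_t\|=2\|(\mu_0*G_t-\mu_n*G_u)_+\|\leq2\int\min\{\mu_0*G_t,|H(t,\cdot)|\}\dd x+Cj^{-1/2}.
\end{equation*}
By Scheff\'e's lemma, $\mu_0*G_t\to\mu*G_t$ in $L^1((0,1)\times\R^d)$. Dominated convergence therefore gives
\begin{equation}
\label{eq:smoothed}
\limsup\int_{jh}^1\|\mu_n*G_u-\mu*G_t\|\dd t\leq Cj^{-1/2}.
\end{equation}

\emph{Step 3: the inputs provide the smoothing.} We first note that if maps $\varphi\colon\R^m\to\R^d$ converge to $z\mapsto\sigma z$ in $C^1$ on every ball, then $\law(\varphi(Z))\to\law(\sigma Z)$ in total variation. Indeed, complete $\sigma$ to an invertible matrix by rows $\sigma'$. On any fixed ball, the maps $z\mapsto(\varphi(z),\sigma'z)$ are eventually diffeomorphisms onto their images. The change of variables formula proves the claim when $Z$ has a continuous density of compact support, and such densities are dense in $L^1$ among all densities.

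Now $\lfloor kt\rfloor=n+j$, and
\begin{gather*}
V_{n+j+1}=M_n+\sqrt h\bigl(\sigma(Z_n+\dots+Z_{n+j-1})+\varphi_n(Z_{n+j})\bigr),\qquad
\varphi_n(z)\coloneqq\sigma z+\rho_{n+j}(s_{n+j},z)+E_n,\\
E_n\coloneqq\sum_{i=n}^{n+j-1}\bigl(\rho_i(s_i,Z_i)+h^{-1/2}(M_{i+1}-V_{i+1})\bigr).
\end{gather*}
We have $h\sum_n\E|E_n|^2\leq2j^2(\max_i\E|\rho_i|^2+\sum_i\E|V_i-M_i|^2)\to0$. So, for a uniformly chosen $n$, the map $\varphi_n$ converges to $z\mapsto\sigma z$ in probability, in $C^1$ on every ball. Condition on everything before $Z_{n+j}$ and apply the preceding observation. The total variation distance between the laws of $V_{n+j+1}$ and $M_n+\sqrt h\sigma(Z_n+\dots+Z_{n+j})$ then tends to zero on average over $n$.

Normalised sums of independent copies of a square integrable vector with a density converge to a Gaussian in total variation (Prokhorov's theorem, see \cite{bally}). Also $\|G_{(j+1)h}-G_u\|\leq C/j$. Hence the law of $M_n+\sqrt h\sigma(Z_n+\dots+Z_{n+j})$ is within $\epsilon_j$ of $\mu_n*G_u$, where $\epsilon_j\to0$ does not depend on the system. Combine this with \eqref{eq:smoothed} and let $j\to\infty$.
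\end{proof}

Closeness in total variation is enough to preserve the cost of quantisation. Let $u_Q$ be the uniform distribution on a cube $Q$, and let $\dist_w$ be the distance in the norm $|\cdot|_w$.

\begin{lemma}
\label{lemma:robust}
Fix $\theta\in(0,1)$ and a compact set of positive definite matrices. There are $\chi,S_0>0$ such that, for every $w$ in that set, every cube $Q$ of side $r$, every measure $\nu\geq0$ with $\|(u_Q-\nu)_+\|\leq\chi$, and every non empty finite set $\mathcal C$,
\begin{equation*}
\int\dist_w(x,\mathcal C)^2\dd\nu\geq(1-\theta)\kappa_d\det(w)^{1/d}r^2(|\mathcal C|+S_0)^{-2/d}.
\end{equation*}
\end{lemma}

\begin{proof}
Repeat $Q$ and $\mathcal C$ periodically and apply $w^{1/2}$. This tiles space by cells of volume $r^d\det(w)^{1/2}$, each with $|\mathcal C|$ associated points. In the definition of $\kappa_d$, rescaled to a large cube, use the points of the cells which meet that cube. Letting the cube grow gives
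\begin{equation}
\label{eq:tiling}
\int\dist_w(x,\mathcal C)^2\dd u_Q\geq\kappa_d\det(w)^{1/d}r^2|\mathcal C|^{-2/d}.
\end{equation}
Now let $S'=|\mathcal C|+S_0$ and $\vartheta S_0\geq1$. Add to $\mathcal C$ a cubic grid of at most $\vartheta S'$ points, giving a set $\mathcal C'$ with $\dist_w(x,\mathcal C')^2\leq Cr^2(\vartheta S')^{-2/d}$ on $Q$. Then
\begin{equation*}
\int\dist_w(x,\mathcal C)^2\dd\nu\geq\int\dist_w(x,\mathcal C')^2\dd u_Q-C\chi r^2(\vartheta S')^{-2/d}.
\end{equation*}
Apply \eqref{eq:tiling} to $\mathcal C'$, which has at most $(1+\vartheta)S'$ points. Choose $\vartheta$ small, and then choose $\chi$ and $S_0$.
\end{proof}

\subsection{A lower bound for every algorithm}
\label{sec:lower}

We reduce the nonlinear problem to lemma~\ref{lemma:spreading} on small boxes in space and time. The orthogonal decomposition with which we begin is a nonlinear form of the distortion accumulation identity of \cite{yang}.

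\begin{proposition}
\label{prop:lower}
Take any sequence of algorithms in model~\ref{model:states} with $N\to\infty$, $S\to\infty$, and root mean squared errors $e_N\to0$. Then $\liminf e_N^2S^{2/d}/N\geq\Gamma$.
\end{proposition}

\begin{proof}
\emph{Step 1: the losses add up, and each state locates the path.} Let $Y\coloneqq P(\hX_N)$ and
\begin{equation*}
\mathcal F_n\coloneqq\sigma(Z_0,\dots,Z_{n-1}),\qquad\mathcal G_n\coloneqq\sigma(s_n,Z_n,\dots,Z_{N-1}),\qquad U_n\coloneqq\E(Y\mid\mathcal G_n).
\end{equation*}
The $\mathcal G_n$ decrease, $U_0=Y$, and the output is $\mathcal G_N$-measurable. The increments of $U$ are thus orthogonal, and
\begin{equation}
\label{eq:sum}
e_N^2\geq\E|U_0-U_N|^2=\sum_{n=1}^N\E|U_{n-1}-U_n|^2.
\end{equation}

Let $\cX_n\coloneqq\E(\hX_n\mid s_n)$, and let $X'$ be a conditionally independent copy of $\hX_n$ given $\mathcal G_n$. The pair $(\hX_n,X')$ is independent of $\hK_n$, and
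\begin{equation*}
\E|\hK_n(\hX_n)-\hK_n(X')|^2=2\E|Y-U_n|^2\leq2e_N^2.
\end{equation*}
Fix $t^*<1$. By assumption~\ref{asmp:equation} and lemma~\ref{lemma:flow}, $\|\hK_n(x)-\hK_n(y)\|_2$ is bounded below for large $N$, uniformly over $t_n\leq t^*$ and over any compact set of pairs with $x\neq y$. So $\hX_n-X'\to0$ in probability, and in $L^2$ by the moment bounds. That is,
\begin{equation}
\label{eq:locate}
\max_{t_n\leq t^*}\|\hX_n-\cX_n\|_2\to0.
\end{equation}

\emph{Step 2: local coordinates.} We may suppose $\Gamma>0$. Fix an open set $\mathcal U$ with compact closure in $\{(t,x)\in(0,1)\times O\colon g_t(x)>0\}$. On $\mathcal U$, the density $p$ and the eigenvalues of $w$ and $bb^\top$ are bounded above and away from zero. For $L\geq1$ and small $\tau>0$, tile space and time by a grid of boxes $[t,t+\tau)\times Q$, where the $Q$ are half open cubes of side $r\coloneqq L\sqrt\tau$. Keep the boxes whose closures lie in $\mathcal U$. Below, $C$ may depend on $\mathcal U$ but not on $L$, $\tau$, or $N$, and $o(1)$ refers to $N\to\infty$ with the box fixed.

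Fix a box, let $c$ be the centre of $Q$, and put $n_0=\lfloor Nt\rfloor$, $n_1=\lfloor N(t+\tau)\rfloor$, and $k=n_1-n_0$. Let $A\coloneqq\{\cX_{n_0}\in Q\}$, and write $\Prob_A$ and $\E_A$ for conditioning on $A$. This conditioning does not affect the inputs from $Z_{n_0}$ onwards. By \eqref{eq:locate}, $\Prob(A)\to\int_Qp_t>0$, and the law of $\cX_{n_0}$ under $\Prob_A$ converges weakly to the normalised restriction of $p_t$ to $Q$.

Let $J\coloneqq D\hK_{n_1}(c)$ and $\widehat w\coloneqq\E(J^\top J)$, and define
\begin{gather*}
f(x)\coloneqq c+\widehat w^{-1}\E\bigl(J^\top(\hK_{n_1}(x)-\hK_{n_1}(c))\bigr),\\
M_n\coloneqq\E_A(f(\hX_{n_1})\mid s_n),\qquad V_n\coloneqq\E_A(f(\hX_{n_1})\mid s_{n-1},Z_{n-1}).
\end{gather*}
Then $f(c)=c$, $Df(c)=I$, and $|Df|+|D^2f|\leq C$ for large $N$. Also $M_n=\E_A(V_n\mid s_n)$. We claim that
\begin{equation}
\label{eq:window}
\E\bigl(\mathbf 1_A|U_{n_0}-U_{n_1}|^2\bigr)\geq\Prob(A)\sum_{n=n_0+1}^{n_1}\E_A|V_n-M_n|_{\widehat w}^2.
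\end{equation}
To see this, put $U_n^A\coloneqq\E_A(Y\mid\mathcal G_n)$ and $\Delta_n\coloneqq U^A_{n-1}-U^A_n$. As $A\in\mathcal G_{n_0}$, we have $U_{n_0}^A=U_{n_0}$ on $A$. As $U_{n_1}$ is $\mathcal G_{n_1}$-measurable,
\begin{equation*}
\E_A|U_{n_0}-U_{n_1}|^2\geq\E_A|U^A_{n_0}-U^A_{n_1}|^2=\sum_{n=n_0+1}^{n_1}\E_A|\Delta_n|^2.
\end{equation*}
For $n_0<n\leq n_1$ the matrix $J$ is independent of $\mathcal F_n$. With $v\coloneqq\widehat w^{-1}\E_A(J^\top\Delta_n\mid\mathcal F_n)$, expanding $\E_A|\Delta_n-Jv|^2\geq0$ gives $\E_A|\Delta_n|^2\geq\E_A|v|^2_{\widehat w}$. The matrix $J$ is also $\mathcal G_n$-measurable, so integrating out $Z_n,\dots,Z_{N-1}$ gives
\begin{equation*}
\widehat wv=\E_A(J^\top Y\mid s_{n-1},Z_{n-1})-\E_A(J^\top Y\mid s_n).
\end{equation*}
Finally, $\widehat w^{-1}\E_A(J^\top Y\mid\mathcal F_{n_1})$ differs from $f(\hX_{n_1})$ by a constant. Thus $v=V_n-M_n$, which proves \eqref{eq:window}.

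\emph{Step 3: most $V_n$ are almost uniform on $Q$.} For $n_0\leq n\leq n_1$ let $f_n(x)\coloneqq\E(f(\hX_{n_1}^{n,x}))$. Lemma~\ref{lemma:flow} and the properties of $f$ give
\begin{equation}
\label{eq:fn}
|Df_n|\leq C,\qquad|Df_n(x)-I|\leq C(|x-c|+\sqrt\tau),\qquad|f_n(x)-x|\leq C(|x-c|^2+\tau).
\end{equation}
Lemma~\ref{lemma:flow} and \eqref{eq:locate} also give, uniformly over these $n$,
\begin{equation}
\label{eq:near}
\E_A|\hX_n-c|^2\leq CL^2\tau+o(1),\qquad\E_A|\cX_n-\cX_{n_0}|^2\leq C\tau+o(1).
\end{equation}
We have $V_{n+1}=v_n(s_n,Z_n)$, where $v_n(s,z)\coloneqq\E_A(f_{n+1}(\Psi(\hX_n,z))\mid s_n=s)$. Define $\rho_n$ by
\begin{equation*}
v_n(s_n,z)=M_n+\sqrt\delta\,\bigl(b(c)z+\rho_n(s_n,z)\bigr),
\end{equation*}
so that $\E(\rho_n(s,Z))=0$. By \eqref{eq:fn} and assumption~\ref{asmp:scheme}, there is a fixed $q$ such that
\begin{equation*}
\bigl|\delta^{-1/2}Df_{n+1}(\Psi(x,z))D_z\Psi(x,z)-b(c)\bigr|\leq C(|x-c|+\sqrt\tau)(1+|z|)^{q-1}.
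\end{equation*}
Averaging over $x=\hX_n$ given $s_n$ bounds $D_z\rho_n$, and the zero mean then bounds $\rho_n$. We obtain
\begin{equation}
\label{eq:rho}
|\rho_n(s,z)|+|D_z\rho_n(s,z)|\leq\gamma_n(s)(1+|z|)^q,\qquad\E_A(\gamma_n(s_n)^2)\leq CL^2\tau+o(1),
\end{equation}
with $\gamma_n(s)=C\,\E_A(|\hX_n-c|+\sqrt\tau\mid s_n=s)$. Furthermore, \eqref{eq:fn} and \eqref{eq:near} give the first of the following bounds, and \eqref{eq:sum} and \eqref{eq:window} give the second:
\begin{equation}
\label{eq:start}
\E_A|M_{n_0}-\cX_{n_0}|\leq CL^2\tau+o(1),\qquad\sum_{n=n_0+1}^{n_1}\E_A|V_n-M_n|^2\leq\frac{Ce_N^2}{\Prob(A)}=o(1).
\end{equation}

We deduce that, for fixed $L$,
\begin{equation}
\label{eq:uniform}
\limsup_{\tau\to0}\ \max_{\text{boxes}}\ \limsup_{N\to\infty}\ \frac1k\sum_{n=n_0+1}^{n_1}\|\Prob_A(V_n\in\cdot)-u_Q\|\leq\frac CL.
\end{equation}
Take a sequence of values $\tau\to0$, boxes, and values of $N$ along which the left side is attained. We may take each $N$ so large that $k\to\infty$ and all the $o(1)$ terms are negligible compared with $\tau$. We may also suppose $b(c)\to\sigma$, a matrix of rank $d$. Rescale by $x\mapsto(x-c)/\sqrt\tau$, which turns $u_Q$ into the uniform law $\mu$ on the centred cube of side $L$. The density $p$ is uniformly continuous and bounded below on $\mathcal U$, so for large enough $N$ the rescaled $\cX_{n_0}$ converge in law to $\mu$. By \eqref{eq:start}, so do the rescaled $M_{n_0}$. The rescaled increments have the form required by lemma~\ref{lemma:spreading}, with $\rho_n$ replaced by $\sqrt{k\delta/\tau}\,(b(c)z+\rho_n)-\sigma z$. As $k\delta/\tau\to1$, the remaining hypotheses follow from \eqref{eq:rho} and \eqref{eq:start}. That lemma and the bound $\|\mu*G_u-\mu\|\leq C/L$ for $u\leq1$ prove \eqref{eq:uniform}.

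If $A$ occurs and $\cX_n\notin Q$, then either $\cX_{n_0}$ is within $\sqrt{L\tau}$ of the boundary of $Q$, or $|\cX_n-\cX_{n_0}|\geq\sqrt{L\tau}$. The bounds on $p$ and \eqref{eq:near} therefore give $\Prob_A(\cX_n\notin Q)\leq CL^{-1/2}+o(1)$. So the measures $\nu_n\coloneqq\Prob_A(V_n\in\cdot\,,\ \cX_n\in Q)$ satisfy
\begin{equation}
\label{eq:deficit}
\frac1k\sum_{n=n_0+1}^{n_1}\|(u_Q-\nu_n)_+\|\leq CL^{-1/2}
\end{equation}
in every box, once $\tau$ is small given $L$, and $N$ is large given $\tau$.

\emph{Step 4: sharing the states between the boxes.} Fix $\theta\in(0,1)$, take $\chi$ and $S_0$ from lemma~\ref{lemma:robust}, and choose $L$ so that the bound in \eqref{eq:deficit} is at most $\theta\chi$. Call $n$ good for $Q$ if $\|(u_Q-\nu_n)_+\|\leq\chi$. In each box, a fraction at least $1-\theta$ of the steps are good.

Let $S_{n,Q}$ be the number of states at step $n$ for which $\cX_n\in Q$. Then $\sum_QS_{n,Q}\leq S$, and $M_n$ takes at most $S_{n,Q}$ values on $\{\cX_n\in Q\}$. For small $\tau$ and large $N$ we have $\Prob(A)\det(\widehat w)^{1/d}\geq(1-\theta)g_t(c)r^d$. For good $n$, lemma~\ref{lemma:robust} therefore gives
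\begin{equation*}
\Prob(A)\,\E_A|V_n-M_n|^2_{\widehat w}\geq(1-\theta)^2\kappa_d\,a_Q\,(S_{n,Q}+S_0)^{-2/d},\qquad a_Q\coloneqq g_t(c)r^{d+2}.
\end{equation*}
The number of cubes is fixed while $S\to\infty$, so $\sum_Q(S_{n,Q}+S_0)\leq(1+o(1))S$. By H\"older's inequality, with the sums taken over the cubes for which $n$ is good,
\begin{equation*}
\sum a_Q(S_{n,Q}+S_0)^{-2/d}\geq(1-o(1))S^{-2/d}\Bigl(\sum a_Q^\beta\Bigr)^{1/\beta}.
\end{equation*}
Within one time interval the events $A$ are disjoint. We sum \eqref{eq:window} over its boxes and average over $n$, using the convexity of $y\mapsto y^{1/\beta}$. Writing $c_Q$ for the centre of $Q$, this gives
\begin{equation*}
\E|U_{n_0}-U_{n_1}|^2\geq(1-o(1))(1-\theta)^{2+1/\beta}\kappa_d\,NS^{-2/d}\,\tau\Bigl(\sum_Qg_t(c_Q)^\beta r^d\Bigr)^{1/\beta}.
\end{equation*}
Sum over the time intervals using \eqref{eq:sum}, and let $N\to\infty$ and then $\tau\to0$. The Riemann sums converge, and
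\begin{equation*}
\liminf\frac{e_N^2S^{2/d}}N\geq(1-\theta)^{2+1/\beta}\kappa_d\int_0^1\Bigl(\int g_t(x)^\beta\,\mathbf 1_{\mathcal U}(t,x)\dd x\Bigr)^{1/\beta}\dd t.
\end{equation*}
Lastly, let $\theta\to0$ and let $\mathcal U$ increase to $\{g>0\}$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
In (a), proposition~\ref{prop:upper} gives the upper bound and shows that $e(N,S)\to0$. Proposition~\ref{prop:lower}, applied to nearly optimal algorithms, gives the lower bound.

The upper bound in (b) follows from (a) when $NS^{-2/d}$ is below a small constant, and from $e(N,S)\leq\|P(\hX_N)\|_2\leq C$ otherwise. If the lower bound failed, there would be a sequence with $N\to\infty$ and $e(N,S)^2=o(\min\{1,NS^{-2/d}\})$. Replacing $S$ by $\max\{S,\lceil\log N\rceil\}$ does not increase $e(N,S)$, and for large $N$ does not change the minimum. This contradicts proposition~\ref{prop:lower}.
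\end{proof}

\subsection{Balancing rounding and discretisation errors}

More steps reduce the discretisation error but increase $e(N,S)$, so a given number of bits supports only a limited accuracy. Let $P$ be the identity and let $Z_n=\delta^{-1/2}(W_{t_{n+1}}-W_{t_n})$. Define $e^*(S)$ as the infimum of $\|X_1-F_N(s_N)\|_2$ over all $N$ and all algorithms with $S$ states. With $b_i$ the columns of $b$ and $[b_i,b_j]$ their Lie brackets, put
\begin{equation*}
\Lambda_1\coloneqq\frac1{12}\int_0^1\E\bigl(w_t(X_t)\psi(X_t)^2\bigr)\dd t,\qquad
\Lambda_2\coloneqq\frac14\sum_{i<j}\int_0^1\E\bigl|[b_i,b_j](X_t)\bigr|^2_{w_t(X_t)}\dd t,
\end{equation*}
where $\Lambda_1$ is defined for $d=m=1$ and $\psi\coloneqq a'b-ab'-\frac12b^2b''$. These constants describe the error caused by observing only the increments of $W$, whose analysis is classical \cite{clark,cambanis,mullergronbach}.

\begin{theorem}
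\label{thm:accuracy}
Let $a$ and $b$ be bounded with bounded derivatives of all orders, and let $bb^\top$ be invertible everywhere. As $S\to\infty$ the following hold.
\begin{enumerate}
\item[(a)] If $d=m=1$ and $\Lambda_1>0$, then $e^*(S)^2\sim3(\Lambda_1\Gamma^2/4)^{1/3}S^{-4/3}$.
\item[(b)] If $\Lambda_2>0$, then $e^*(S)^2\sim2(\Lambda_2\Gamma)^{1/2}S^{-1/d}$.
\end{enumerate}
On uniform time grids, the least number of bits which gives root mean squared error $\varepsilon$ is thus $\frac32\log_2(1/\varepsilon)+O(1)$ in case (a), and $2d\log_2(1/\varepsilon)+O(1)$ in case (b).
\end{theorem}

\begin{proof}
Let $\oX$ be the strong It\^o-Taylor scheme of order $\frac32$ in case (a), and of order $1$ in case (b). Its $L^2$ errors at the grid points are $O(\delta^{3/2})$ and $O(\delta)$ respectively \cite[theorem~10.6.3]{kloeden}. Each can be written as $\oX_{n+1}=\Psi(\oX_n,Z_n)+\eta_{n+1}$, with $\Psi$ satisfying assumption~\ref{asmp:scheme}. In case (a),
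\begin{equation*}
R_\delta=\tfrac12bb'(z^2-1)+\sqrt\delta\bigl(\tfrac12(a'b+ab'+\tfrac12b^2b'')z+\tfrac16b(bb')'(z^3-3z)\bigr)+\tfrac12\delta(aa'+\tfrac12b^2a''),
\end{equation*}
and $\eta_{n+1}=\psi(\oX_n)\zeta_n$. Here $\zeta_n$ is the integral of the Brownian bridge over the step, which is centred, independent of $Z_n$, and has variance $\delta^3/12$. In case (b),
\begin{equation*}
R_\delta=\tfrac12\sum_{i,j}(Db_j)b_i\,(z_iz_j-\mathbf 1_{\{i=j\}}),\qquad\eta_{n+1}=\sum_{i<j}[b_i,b_j](\oX_n)\,\zeta_n^{ij}.
\end{equation*}
The L\'evy areas $\zeta_n^{ij}$ are uncorrelated with variance $\delta^2/4$, and have zero mean given $Z_n$ by time reversal.

Lemma~\ref{lemma:perturbation} applies, with $\varrho=C\delta^{3/2}$ or $\varrho=C\delta$. Put $\epsilon_N^2\coloneqq\Lambda_1N^{-2}$ or $\epsilon_N^2\coloneqq\Lambda_2N^{-1}$ respectively. In the formula for $\E|\Xi|^2$, lemma~\ref{lemma:flow} lets us replace $\widehat w_n(\tX_n)$ by $w_{t_n}(\oX_{n-1})$ at a total cost $o(N\varrho^2)$. This gives
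\begin{equation*}
\|X_1-\hX_N-\Xi\|_2=o(\epsilon_N),\qquad\|\Xi\|_2\sim\epsilon_N.
\end{equation*}
As $\Xi$ is orthogonal to every function of the inputs, it follows that
\begin{equation}
\label{eq:pythagoras}
\|X_1-F\|_2^2=(1+o(1))\bigl(\epsilon_N^2+\|\hX_N-F\|_2^2\bigr)
\end{equation}
as $N\to\infty$, uniformly over square integrable functions $F$ of the inputs.

The minimum over $N$ of $\epsilon_N^2+\Gamma NS^{-2/d}$ is asymptotic to the stated expression. It is attained with $N$ of order $S^{2/3}$ or $S^{1/d}$, where theorem~\ref{thm:main} applies. With \eqref{eq:pythagoras} this proves the upper bound.

For each fixed $N$, the distance from $X_1$ to the functions of $N$ increments is positive, by \eqref{eq:pythagoras} applied to a large multiple of $N$. Nearly optimal algorithms therefore have $N\to\infty$ as $S\to\infty$, and $\|\hX_N-F_N(s_N)\|_2\to0$. Proposition~\ref{prop:lower} and \eqref{eq:pythagoras} give the lower bound.
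\end{proof}

For a scalar equation as in case (a), three stored bits are thus needed for every two correct bits in the answer. For non commuting noise, two are needed for each correct bit of each coordinate.

\section{Multilevel Monte Carlo}
\label{sec:mlmc}

Multilevel Monte Carlo \cite{giles} estimates the mean of a correction $Y_l\coloneqq\hX^{\mathrm f}-\hX^{\mathrm c}$ on each level $l$. This is the difference between the terminal values of two Euler-Maruyama paths, driven by the same Wiener process, with steps $2^{-l}$ and $2^{1-l}$. The nested method of \cite{gsm,haas} introduces a low precision surrogate $\overline Y_l$, and estimates $\E(\overline Y_l)$ and $\E(Y_l-\overline Y_l)$ separately. It is useful when the variance of the four way difference $Y_l-\overline Y_l$ is much smaller than that of the two way difference $Y_l$.

The splitting is unbiased for any integrable surrogate, so we may ask for the best one. We define
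\begin{equation*}
v(l,B)\coloneqq\inf\frac{\Var(Y_l-\overline Y_l)}{\Var(Y_l)},
\end{equation*}
where $\overline Y_l$ is returned by an algorithm which reads the two Gaussian variables of each coarse step in turn, and keeps $B$ bits between coarse steps. We take the test problem of \cite{gsm}.

\begin{theorem}
\label{thm:mlmc}
Let $\mathrm dX_t=\mu X_t\dd t+\sigma X_t\dd W_t$, with $\sigma>0$ and $x_0>0$. If $l\to\infty$ and $B-l\to\infty$, then
\begin{equation*}
v(l,B)\sim\frac{8\pi\sigma}{27\sqrt3}\,2^{l-B}.
\end{equation*}
For all sufficiently large $l$ and all $B$, the ratio of $v(l,B)$ to $\min\{1,2^{l-B}\}$ lies between two positive constants.
\end{theorem}

\begin{proof}
Let $N=2^{l-1}$ and $\delta=1/N$. From the two Gaussian variables $\xi$ and $\xi'$ of a coarse step, form $Z\coloneqq((\xi+\xi')/\sqrt2,\ \xi\xi')$. This has a density, zero mean, identity covariance, and all moments. The pair $(\xi,\xi')$ is determined by $Z$ and the sign of $\xi-\xi'$. That sign is independent of $Z$ and can be treated as part of a random seed, so we may take $Z$ as the input.

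Let $x$ be the fine path, and let $y$ be the difference of the two paths divided by $\sqrt\delta$. Multiplying out two fine steps gives the exact update
\begin{equation*}
(x,y)\mapsto(1+\mu\delta+\sigma\sqrt\delta z_1)\,(x,y)+x\bigl(\tfrac12\sigma^2z_2+\tfrac12\mu\sigma\sqrt\delta z_1+\tfrac14\mu^2\delta\bigr)\,(\delta,\sqrt\delta).
\end{equation*}
This satisfies assumption~\ref{asmp:scheme} with $d=m=2$, for the system formed by the equation for $X$ and
\begin{equation*}
\mathrm dH_t=\mu H_t\dd t+\sigma H_t\dd W_t+\tfrac12\sigma^2X_t\dd W'_t,\qquad H_0=0,
\end{equation*}
where $W'$ is an independent Wiener process. The solution is $H_t=\frac12\sigma^2X_tW'_t$, and the system is elliptic on $O=(0,\infty)\times\R$. With $P(x,y)=y$, the scheme returns $Y_l/\sqrt\delta$, and
\begin{equation*}
K_t(x,y)=\frac{X_1}{X_t}\Bigl(y+\tfrac12\sigma^2x(W'_1-W'_t)\Bigr),\qquad
w_t=\frac{\E(X_1^2)}{\E(X_t^2)}\begin{pmatrix}\frac14\sigma^4(1-t)&0\\0&1\end{pmatrix}.
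\end{equation*}
For $t<1$ the map $K_t$ is linear and $w_t$ is positive definite, so assumption~\ref{asmp:equation} holds.

A Gaussian density $\phi$ with variance $v$ has $\int\phi^{1/2}=(8\pi v)^{1/4}$. Given $X_t=x$, the variable $H_t$ is Gaussian with variance $\sigma^4x^2t/4$. Integrating first in $y$ and then in $\log x$ gives $(\int p_t^{1/2})^2=4\pi\sigma^3t\,\E(X_t^2)$. By \eqref{eq:gamma},
\begin{equation*}
\Gamma=2\pi\kappa_2\sigma^5\,\E(X_1^2)\int_0^1t\sqrt{1-t}\dd t=\frac{4\pi\sigma^5}{27\sqrt3}\,\E(X_1^2).
\end{equation*}
An algorithm may add any constant to its output, so its least variance of error equals its least mean squared error. Hence $v(l,B)=e(N,2^B)^2/\Var(Y_l/\sqrt\delta)$. By lemma~\ref{lemma:flow}, the denominator converges to $\Var(H_1)=\frac14\sigma^4\E(X_1^2)$. Theorem~\ref{thm:main}, with $NS^{-2/d}=2^{l-1-B}$, completes the proof.
\end{proof}

To maintain a fixed small variance ratio in this problem, one further bit of state per level is therefore both necessary and sufficient. In particular, no surrogate of fixed storage keeps the ratio arbitrarily small on all levels, whatever compensation it uses.

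The comparison with the usual implementation is informative. When the fine and coarse paths are stored separately, the model of \cite[lemma~3.1]{gsm} contributes $O(2^l\varrho^2)$ to the four way variance, and hence $O(2^{2l}\varrho^2)$ to the ratio. Holding this bound fixed takes one further bit per level for each path, or two in total. The algorithm behind theorem~\ref{thm:mlmc} halves that rate by storing one path together with the rescaled difference.

\section{Conclusions}
\label{sec:conclusions}

We have treated rounding error as the cost of carrying finitely many bits between time steps. For smooth elliptic equations, and the schemes of assumption~\ref{asmp:scheme}, the least mean squared error is $(\Gamma+o(1))N2^{-2B/d}$ as $N\to\infty$ with $N2^{-2B/d}\to0$. Dithered rounding on grids adapted to the density and the sensitivity of the solution attains it. No other use of the same storage improves even the leading constant. From this we obtained the best strong accuracy available from $B$ bits on uniform time grids, and the best variance reduction for nested multilevel Monte Carlo on a geometric Brownian motion.

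Arithmetic within a step is free in our model. This strengthens the lower bounds, but it means that the matching algorithms are optimal in storage only, and we make no claim about their speed. The lower bounds concern pathwise accuracy with increments read once and in time order. They do not apply to weak error alone, or to methods which regenerate or reorder the increments, such as Brownian bridge constructions. We have not treated degenerate diffusions or adaptive time steps.

\end{document}
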